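# Limits of Amortization in Likelihood Free Inference using Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Mixture of Experts (MoE) surrogate likelihood is fitted once, to $N$ simulations, and then reused for any observation. We study how atypical that observation may be. We consider a well-specified Gaussian-gated MoE of fixed size, with a compact parameter domain and a prior density bounded above and below on a convex body. Suppose that the model has a spare expert and admits twice the true covariances. Then the local minimax error for the posterior at a tail observation is, up to logarithms, the inverse square root of the number of simulations per unit volume there. Beyond the range of the simulations, every procedure fails in the minimax sense, even a sequential one. For general covariance constraints, we find the exact error exponent at distances of order $\sqrt{\log N}$. Finally, with $s\ge1$ spare experts, a floor $N^{-\kappa}$ on the mixing weights, $\kappa<1/2$, extends the radius of validity to $N^{(1-2\kappa)/(4s+4)-o(1)}$. This exponent is optimal for an open set of simulators with multivariate summaries.**

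***Index Terms*—Likelihood Free Inference, Bayesian Synthetic Likelihood, Mixture of Experts, Amortization, Minimax Lower Bounds**

## I. Introduction

In likelihood-free inference, a posterior distribution for a parameter $\theta$ must be computed from a model that can only be simulated. Synthetic likelihood methods [14], [17] replace the likelihood of a summary statistic $\eta$ by a Gaussian density, which is estimated afresh at each value of $\theta$.

Forbes, Nguyen and Nguyen [6] instead fit a single Mixture of Experts (MoE) to $N$ simulations. Their procedure is *amortized*: the same fit serves every $\theta$ and every observation. They prove that the surrogate posterior converges for each fixed observation. For a well-specified model with possibly too many experts, they also prove a nearly parametric Hellinger rate for the surrogate likelihood.

Neither result says which observations a given fit can serve. This matters because real summaries often lie in the tails of the simulated ones, which is the motivation for robust synthetic likelihood [7]. One may hope that a correct parametric model extrapolates far beyond its training data.

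We show that this depends sharply on the presence of spare experts. In the well-specified setting, we prove the following.

1. With one spare expert, and a domain that admits twice the true covariances, the best attainable error is governed by the local density of simulations (Theorem 1).
2. For any compact set of admissible covariances, the error at distances of order $\sqrt{\log N}$ has an explicit exponent (Theorem 2).
3. With no spare expert, the posterior is consistent up to radius $N^{1/4-o(1)}$. With spare experts, a polynomial radius is recovered by keeping all weights polynomially above $N^{-1/2}$. We find its best exponent that is valid for all simulators (Theorem 3).

The upper bounds hold for the maximum conditional likelihood estimator (MCLE) analyzed in [6]. The lower bounds are local minimax bounds for all procedures that make $N$ simulator calls.

## II. Amortized synthetic likelihood

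### A. MoE surrogates and their posterior error

Let $\mathbb T\subset\mathbb R^p$ be compact and convex with nonempty interior. The prior $\Pi$ has a density bounded above and below by positive constants on $\mathbb T$. For $\eta\in\mathbb R^d$, the class $\mathscr M_K$ consists of the conditional densities

$$h(\eta|\theta)=\sum_{k=1}^K\gamma_k(\theta)\,\varphi_k(\eta|\theta),$$

where

$$\varphi_k(\eta|\theta)=\mathcal N_d(\eta;b_k+A_k\theta,\Sigma_k),\qquad
\gamma_k(\theta)=\frac{\pi_k\mathcal N_p(\theta;c_k,\Gamma_k)}{\sum_l\pi_l\mathcal N_p(\theta;c_l,\Gamma_l)}.$$

The weights $\pi_k\ge0$ sum to one, and $|b_k|,\|A_k\|,|c_k|\le B$ for some $B>0$. The matrices $\Gamma_k$ and $\Sigma_k$ lie in compact sets $\mathcal G$ and $\mathcal S$ of positive definite matrices. In particular, $\gamma_k(\theta)\asymp\pi_k$ uniformly.

Fix $h_0\in\mathscr M_{K_0}$ with positive weights and distinct triples $(b_k^0,A_k^0,\Sigma_k^0)$, and fix $K\ge K_0$. Write

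$$Z_h(\eta)=\int h(\eta|\theta)\,\Pi(\mathrm d\theta),\qquad \Pi_h(\mathrm d\theta|\eta)=\frac{h(\eta|\theta)\,\Pi(\mathrm d\theta)}{Z_h(\eta)}.$$

Thus $Z_0=Z_{h_0}$ is the prior predictive density. The simulator is an unknown element of

$$\mathscr U_N=\Big\{h\in\mathscr M_K:\ \sup_{\theta\in\mathbb T}\int\big(\sqrt h-\sqrt{h_0}\big)^2\,\mathrm d\eta\le 1/N\Big\}.$$

A *procedure* calls the simulator $N$ times, at points of $\mathbb T$ chosen adaptively and possibly at random. It returns a probability measure $\hat\Pi$ on $\mathbb T$, and it may know the observation in advance. The local minimax error in total variation is

$$\mathcal R_N(\eta)=\inf_{\hat\Pi}\sup_{h\in\mathscr U_N}\mathbb E_h\,\mathrm{TV}\big(\hat\Pi,\Pi_h(\cdot|\eta)\big).$$

The MCLE $\hat h$ maximizes the conditional likelihood over $\mathscr M_K$, given $N$ *i.i.d.* pairs $\theta_j\sim\Pi$, $\eta_j\sim h(\cdot|\theta_j)$. It uses neither $h_0$ nor the observation. Its error is

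$$\hat\Delta_N(\eta)=\mathrm{TV}\big(\Pi_{\hat h}(\cdot|\eta),\Pi_h(\cdot|\eta)\big).$$

Constants $c,C>0$ may depend on $h_0$, $K$, the prior and the parameter domain.

### B. Theoretical insights from earlier work

Theorem 1 of [6] is pointwise in the observation, and Theorem 2 of [6] averages over it. The theory of neural surrogates in [8] concerns summaries that are compatible with the model. The unreliability of amortized methods at outlying observations has been documented empirically, for example in [4]. We know of no earlier matching bounds that locate this failure.

Three other lines of work are close to ours. First, the weight at which an additional Gaussian component becomes detectable is known from sparse mixture testing, including a transition at variance ratio two [2], [3]. Our function $\beta$ below is a multivariate form of that boundary.

Second, noisy extrapolation of entire functions is studied in [1]. To obtain exact exponents for mixtures, we use instead an inequality of Turán–Nazarov type [11] for exponentials of quadratics.

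Third, parameter rates for over-specified Gaussian mixtures and MoEs are governed by a polynomial system [9], [12]. The associated Ho–Nguyen conjecture is treated in [19]. We claim no novelty for the exponent $2m$ in Lemma 5 when the weights are bounded below. Here we need the dependence on vanishing weights, and extremal mixtures whose tails are heavier than those of the truth.

## III. Extrapolation via mixtures of experts

### A. Accuracy within the range of the simulations

The quantity $NZ_0(\eta)$ is the expected number of simulations per unit volume at $\eta$.

**Theorem 1** (Local accuracy)**.** *There are constants $C,R_0$ such that the following hold for large $N$.*

*(a) For every $h\in\mathscr U_N$, with probability at least $1-N^{-2}$,*

$$\hat\Delta_N(\eta)\le\frac{(\log N)^C}{\sqrt{NZ_0(\eta)}}\quad\text{for all }\eta\in\mathbb R^d.$$

*(b) Assume that $K>K_0$ and $2\Sigma_k^0\in\mathcal S$ for every $k\le K_0$. Then, for $R_0\le|\eta|\le\log N$,*

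$$\mathcal R_N(\eta)\ge(\log N)^{-C}\min\Big\{1,\frac1{\sqrt{NZ_0(\eta)}}\Big\}.$$

Under (b), the simulations that fall far from the observation contribute at most logarithmic factors, although the model is parametric. All proofs are in the Appendix.

### B. Exact error exponents

Define

$$I_\Sigma(x)=\tfrac12x^\top\Sigma^{-1}x,\qquad I(x)=\min_{k\le K_0}I_{\Sigma_k^0}(x).$$

At $\eta_N=x\sqrt{\log N}$ we have $NZ_0(\eta_N)=N^{1-I(x)+o(1)}$. On this scale, the simulations therefore occupy the union of ellipsoids $\{I\le1\}$. Set

$$q(\Sigma)=\min_{I(y)=1}I_\Sigma(y),\qquad \beta(\Sigma)=\max\{\tfrac12,\,1-q(\Sigma)\},$$

$$J(x)=\min_{\Sigma\in\mathcal S}\{\beta(\Sigma)+I_\Sigma(x)\}.$$

An expert with covariance $\Sigma$ escapes detection when its weight is polynomially below $N^{-\beta(\Sigma)}$. The largest density that such an expert can place at $\eta_N$ is about $N^{-J(x)}$. The next theorem shows that no combination of experts does worse.

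**Theorem 2** (Error exponent)**.** *Let $K>K_0$, fix $x\ne0$, and put $\eta_N=x\sqrt{\log N}$.*

*(a) If $J(x)\ge I(x)$, then both $\mathcal R_N(\eta_N)$ and $\sup_{h\in\mathscr U_N}\mathbb E_h\hat\Delta_N(\eta_N)$ equal*

$$N^{-\{J(x)-I(x)\}+o(1)}.$$

*(b) If $J(x)<I(x)$, then $\liminf_N\mathcal R_N(\eta_N)\ge1/2$.*

*(c) Suppose that $2\Sigma_k^0\in\mathcal S$ for every $k\le K_0$. Then $J(x)-I(x)=\{1-I(x)\}/2$ when $I(x)\le1$, and case (b) holds when $I(x)>1$.*

The exponent is the same for one spare expert as for any fixed number of them.

### C. Polynomial radii under a weight floor

We now restrict $\mathscr M_K$, in the definitions of both $\hat h$ and $\mathscr U_N$, by requiring

$$\min_k\pi_k\ge\underline\pi_N,\qquad \underline\pi_N=N^{-\kappa+o(1)},\qquad 0\le\kappa<\tfrac12.$$

We assume that $\underline\pi_N$ stays below a sufficiently small constant. The restricted class then contains $h_0$, since an expert can be duplicated. Put

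$$m=K-K_0+1,\qquad \rho=\frac{1-2\kappa}{4m}.$$

When $K=K_0$, we impose no floor and put $\rho=1/4$.

We say that two experts of $h_0$, labeled 1 and 2, *compete at infinity* if there is a unit vector $x$ such that:

- $I_{\Sigma_1^0}(x)=I_{\Sigma_2^0}(x)<I_{\Sigma_k^0}(x)$ for all $k>2$;
- $(\Sigma_1^0)^{-1}x\ne(\Sigma_2^0)^{-1}x$;
- the functions $\theta\mapsto x^\top(\Sigma_k^0)^{-1}A_k^0\theta$, $k=1,2$, have disjoint sets of maximizers $\mathbb T_1,\mathbb T_2$ on $\mathbb T$.

This is an open condition, and it requires $d\ge2$ and $K_0\ge2$.

**Theorem 3** (Radius of validity)**.** *Let $0<\epsilon<\rho$.*

*(a) For every $h_0$, we have $\sup_{|\eta|\le N^{\rho-\epsilon}}\hat\Delta_N(\eta)\to0$ in probability, uniformly over $h\in\mathscr U_N$.*

*(b) Suppose that experts 1 and 2 compete at infinity, that $|b_1^0|<B$, and that $\Sigma_1^0$ is interior to $\mathcal S$. Then there are observations with $|\eta_N|=O(N^{\rho+\epsilon})$ and $\liminf_N\mathcal R_N(\eta_N)\ge1/2$.*

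The threshold $\kappa=1/2$ is sharp. Under the assumption of Theorem 2(c), the alternatives that defeat all procedures at $I(x)>1$ can be given a weight of order $N^{-1/2-\epsilon}$, for arbitrarily small $\epsilon$. No floor with $\kappa>1/2$ excludes them.

## IV. Illustrations

### A. Single Gaussian example

Let $K_0=1<K$, with no floor, and let $\mathcal S=\{\Sigma:\Sigma^0/2\preceq\Sigma\preceq v\Sigma^0\}$, where $v>1$. If $v\le2$, then $\beta\equiv1/2$ and $J=1/2+I/v$. By Theorem 2, the Mahalanobis radius that separates consistency from minimax failure is, to first order,

$$\sqrt{\tfrac{v}{v-1}\log N}\quad\text{if }v\le2,\qquad\sqrt{2\log N}\quad\text{if }v\ge2.$$

The simulations extend to $\sqrt{2\log N}$. Extrapolation by a fixed factor is thus possible exactly when $v<2$.

### B. Crossing experts example

Take $\mathbb T=[-1,1]$, $d=2$, $B=2$ and $\mathcal S=\{\Sigma:\mathrm{Id}/2\preceq\Sigma\preceq5\,\mathrm{Id}\}$. Let $h_0$ have two experts, with means $\pm(\theta,\theta)$ and covariances $\mathrm{diag}(1,2)$ and $\mathrm{diag}(2,1)$. They compete at infinity along the diagonal, where $I$ attains its maximum $3/8$ over the unit circle. Table I follows from Theorems 1–3.

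TABLE I. Radius of the largest centered ball on which the posterior can be learned.

| Fitted experts | Weight floor | Radius |
|---|---|---|
| 2 | none | $N^{1/4+o(1)}$ |
| 3 | small constant | $N^{1/8+o(1)}$ |
| 3 | $N^{-1/4}$ | $N^{1/16+o(1)}$ |
| 3 or more | none | $\sqrt{(8/3+o(1))\log N}$ |

## V. Conclusion

In the well-specified setting, the pointwise consistency theorem of [6] extends to growing sets of observations, and we have identified the limits of that extension. A single spare expert leaves the Hellinger guarantee intact but can reduce the radius of validity from polynomial to $\sqrt{\log N}$.

The lower bounds concern simulators that $N$ calls cannot distinguish from $h_0$. They do not assert that the MCLE fails at $h_0$ itself. They cover every fitting method, including model selection by BIC and the GLLiM estimator [5] used in the experiments of [6]. The upper bounds extend to any fit in the same class with the Hellinger accuracy of Lemma 1, which we do not establish for GLLiM.

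## VI. Appendix

### A. Preliminaries

Write $H^2(h,h')=\iint(\sqrt h-\sqrt{h'})^2\,\mathrm d\eta\,\mathrm d\Pi$. The first lemma is the form of [6, Thm. 2] that we need. Its proof is the standard bracketing argument (cf. [16]).

**Lemma 1.** *Let $h$ have its parameters in a closed subset of the domain, and let $\hat h$ be the MCLE over that subset. Then $H^2(\hat h,h)\le C\log N/N$ with probability at least $1-N^{-2}$. The constant depends on neither $h$ nor the subset.*

*Proof.* The density is Lipschitz in its parameters, with constant $Ce^{-c|\eta|^2}$. Divide the subset into at most $N^C$ cells of diameter at most $N^{-2}$. Let $u$ be the pointwise supremum of the densities in a cell. If the cell contains $h'$ with $H^2(h',h)\ge t$, then

$$\iint\sqrt{uh}\le\iint\sqrt{h'h}+\Big(\iint(u-h')\Big)^{1/2}\le1-\frac t2+\frac CN.$$

By Markov's inequality, the cell contains a density with likelihood at least that of $h$ with probability at most $e^{C-Nt/2}$. A union bound finishes the proof. □

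Hence, for $h\in\mathscr U_N$ and with that probability, both $h$ and $\hat h$ belong to

$$\mathscr B_N=\{h'\in\mathscr M_K:H^2(h',h_0)\le C_0\log N/N\}.$$

For each upper bound it therefore suffices to compare $\Pi_{h'}$ with $\Pi_{h_0}$, uniformly over $h'\in\mathscr B_N$.

**Lemma 2.** *Suppose that $h_\pm\in\mathscr M_K$ satisfy $\sup_\theta\int(\sqrt{h_\pm}-\sqrt{h_0})^2\mathrm d\eta=o(1/N)$. Then*

$$\mathcal R_N(\eta)\ge(\tfrac12-o(1))\,\mathrm{TV}\big(\Pi_{h_+}(\cdot|\eta),\Pi_{h_-}(\cdot|\eta)\big).$$

*Moreover,*

$$\mathrm{TV}\big(\Pi_{h_+}(\cdot|\eta),\Pi_{h_-}(\cdot|\eta)\big)\ge\min_\pm\frac{\int(h_\pm-h_\mp)_+\,\mathrm d\Pi}{Z_{h_\pm}(\eta)}.\tag1$$

*Proof.* Integrate out the simulator calls from last to first. The Hellinger affinity between the two laws of the transcript is at least $(1-o(1/N))^N\to1$. Le Cam's two-point argument [15] gives the first claim.

If $Z_{h_+}\le Z_{h_-}$, then $h_+/Z_{h_+}-h_-/Z_{h_-}\ge(h_+-h_-)/Z_{h_+}$. The other case is symmetric, which gives (1). □

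When $K>K_0$, we may add an expert $g$ to $h_0$, with unnormalized weight $\omega$ and gate parameters $(c_*,\Gamma)$. The result is

$$h=\frac{h_0+ag}{1+a},\qquad a(\theta)=\frac{\omega\,\mathcal N_p(\theta;c_*,\Gamma)}{\sum_k\pi_k^0\mathcal N_p(\theta;c_k^0,\Gamma_k^0)}\asymp\omega.\tag2$$

Comparing both $\sqrt h$ and $\sqrt{h_0}$ with $\sqrt{h_0+ag}$ gives, for every $\theta$,

$$\int(\sqrt h-\sqrt{h_0})^2\,\mathrm d\eta\le2a^2+2\int\min\{ag,\ a^2g^2/h_0\}\,\mathrm d\eta.\tag3$$

We also use the Gagliardo–Nirenberg inequality [13]. On a convex body, for each integer $L\ge0$ and $\epsilon\in(0,1)$, there are $n,C$ such that all smooth $F$ satisfy

$$\|F\|_{C^L}\le C\|F\|_{L^1}^{1-\epsilon}\|F\|_{C^n}^{\epsilon}.\tag4$$

### B. Proof of Theorem 1

*(a)* For $|\eta|>\log N$ and large $N$, we have $NZ_0(\eta)\le1$, and the claim is trivial. Otherwise, let $h\in\mathscr B_N$ and $\ell=c/(1+|\eta|)$, with $c$ small.

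For complex $\zeta$ with $\max_i|\zeta_i|\le\ell$, every ratio $\varphi_k(\eta+\zeta|\theta)/\varphi_k(\eta|\theta)$ lies within $1/2$ of $1$. Hence $h(\eta+\zeta|\theta)$ has positive real part, as does $h_0(\eta+\zeta|\theta)$. It follows that

$$F(\zeta)=\sqrt{h(\eta+\zeta|\theta)}-\sqrt{h_0(\eta+\zeta|\theta)}$$

is holomorphic and bounded by $C$ on this polydisc.

Let $F_n$ be its Taylor polynomial of degree $n$ in each variable. Cauchy's estimates give $|F-F_n|\le C2^{-n}$ on the cube $Q=[-\ell/2,\ell/2]^d$. Expansion in Legendre polynomials gives $F_n(0)^2\le(n+1)^{2d}\ell^{-d}\int_QF_n^2$. Thus

$$F(0)^2\le C(n+1)^{2d}\Big(\ell^{-d}\int_QF^2+4^{-n}\Big).$$

Take $n=\lceil\log N\rceil$ and integrate over $\theta$ to obtain

$$\big\|\sqrt{h(\eta|\cdot)}-\sqrt{h_0(\eta|\cdot)}\big\|_{L^2(\Pi)}^2\le(\log N)^C/N.$$

Normalizing these two functions in $L^2(\Pi)$ multiplies their distance by at most $2/\sqrt{Z_0(\eta)}$. The resulting distance bounds the total variation between the posteriors.

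*(b)* Put $r=1+|\eta|$. Let $\mu$ be the maximum of $\varphi_k^0(\eta|\theta)$ over $k$ and $\theta\in\mathbb T$, and fix a maximizing $k$. By convexity, $\mathbb T$ contains a ball $\mathbb B$ of radius $c/r$ within distance $C/r$ of a maximizing point. Since $\log\varphi_k^0(\eta|\cdot)$ is $Cr$-Lipschitz, we have $\varphi_k^0\ge c\mu$ on $\mathbb B$. Therefore

$$Z_0(\eta)\ge c\mu r^{-p}.\tag5$$

Let $g$ have the mean of expert $k$ and covariance $2\Sigma_k^0$. Then $g$ is a constant multiple of $(\varphi_k^0)^{1/2}$, so $g^2/h_0\le C$ everywhere. Set

$$w_N=N^{-1/2}(\log N)^{-d},\qquad w=\min\{w_N,\sqrt\mu\}.$$

Define $h_\pm$ by (2), with this $g$, a common $\Gamma$, and gate centers $\pm c_*\ne0$. Choose the weights so that $a_\pm(\theta_*)=w$ at the center $\theta_*$ of $\mathbb B$. Splitting the integral at radius $C\sqrt{\log N}$ bounds the right side of (3) by

$$Cw_N^2(\log N)^{d/2}+Cw_N/N=o(1/N).$$

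At the observation $\eta$ we have $Z_{h_\pm}\le C\mu$ and

$$h_+-h_-=\frac{(a_+-a_-)(g-h_0)}{(1+a_+)(1+a_-)}.$$

If $R_0$ is large, then $\mu$ is small, so $g-h_0\ge c\sqrt\mu$ on $\mathbb B$. Also, $\log(a_+/a_-)=2c_*^\top\Gamma^{-1}(\theta-\theta_*)$. For each sign, therefore, $\pm(a_+-a_-)\ge cw/r$ on a fixed fraction of $\mathbb B$.

The right side of (1) is thus at least $cr^{-p-1}w/\sqrt\mu$. The claim follows from (5) and $r\le1+\log N$. □

### C. Proof of Theorem 2

For a function of one variable, write $\|f\|_{[L]}=\max_{0\le j\le L}|f^{(j)}(0)|$. The following inequality requires no separation between the exponents. Its proof uses the classical device of dividing by one exponential and differentiating.

**Lemma 3.** *Let $f(t)=\sum_{k=1}^nP_k(t)e^{\alpha_kt^2+\lambda_kt}$, with real polynomials of degree at most $D$ and real $|\alpha_k|,|\lambda_k|\le M$. Put $\alpha=\max_k\alpha_k$. There are $L=L(n,D)$ and $C=C(n,D,M)$ such that*

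$$|f(t)|\le C\|f\|_{[L]}\,e^{\alpha t^2+C|t|}\qquad(t\in\mathbb R),\tag6$$

$$|f(z)|\le C\|f\|_{[L]}\,e^{C|z|^2}\qquad(z\in\mathbb C).\tag7$$

*Proof.* We use induction on $n$. Label the terms so that $\alpha_n$ is smallest, and put

$$u=fe^{-\alpha_nt^2-\lambda_nt},\qquad v=u^{(D+1)}.$$

If $n=1$, then $v=0$. Otherwise $v$ has the same form as $f$, with $n-1$ terms, degrees at most $2D+1$, and exponent coefficients bounded by $2M$. Its largest quadratic coefficient is $\alpha-\alpha_n\ge0$. The inductive bounds on $|v(s)|$ are therefore nondecreasing in $|s|$.

For real or complex $z$, Taylor's formula gives

$$|u(z)|\le C(1+|z|)^{D+1}\Big(\|u\|_{[D]}+\sup_{s\in[0,z]}|v(s)|\Big).$$

Take $L=L(n-1,2D+1)+D+1$, with $L(0,\cdot)=0$. Leibniz's rule gives $\|u\|_{[L]}\le C\|f\|_{[L]}$. Multiplying back by the exponential proves both bounds. □

From now on, fix $L\ge2K$ for which Lemma 3 holds with $D=0$ and all $n\le2K$. We will use that, uniformly over the parameter domain, $\theta\in\mathbb T$ and bounded $y$,

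$$\varphi_k(y\sqrt{\log N}\,|\theta)=N^{-I_{\Sigma_k}(y)+o(1)},\qquad h_0(y\sqrt{\log N}\,|\theta)=N^{-I(y)+o(1)}.\tag8$$

*Upper bound.* Fix a small $\epsilon>0$ and let $h\in\mathscr B_N$. Call an expert of $h$ *broad* if $\beta(\Sigma_k)>1/2$. We claim that, for large $N$, every broad expert satisfies

$$\pi_k\le N^{-\beta(\Sigma_k)+\epsilon}.$$

Otherwise, choose $y$ with $I(y)=1$ and $I_{\Sigma_k}(y)=1-\beta(\Sigma_k)$. On the unit ball around $y\sqrt{\log N}$, (8) gives $h\ge N^{-1+\epsilon-o(1)}$ and $h_0\le N^{-1+o(1)}$. This contradicts $h\in\mathscr B_N$.

The broad experts therefore contribute at most $N^{-J(x)+\epsilon+o(1)}$ to $h(\eta_N|\theta)$. Let $F$ be $h-h_0$ with their terms removed. On $\mathbb T\times\{|\eta|\le1\}$, we have $\|F\|_{L^1}\le CN^{-1/2+\epsilon}$, and the derivatives of $F$ of each fixed order are uniformly bounded. By (4),

$$\|F\|_{C^L}\le CN^{-1/2+2\epsilon}.$$

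Each covariance $\Sigma$ remaining in $F$ has $\beta(\Sigma)=1/2$. This includes the true covariances, for which $q\ge1$. Each therefore satisfies $I_\Sigma(x)\ge J(x)-1/2$.

For fixed $\theta$, apply (6) to $t\mapsto F(\theta,tx/|x|)$ at $t=|x|\sqrt{\log N}$. Adding back the broad experts yields

$$\sup_\theta|h(\eta_N|\theta)-h_0(\eta_N|\theta)|\le N^{-J(x)+2\epsilon+o(1)}.$$

The distance between the posteriors is at most this quantity divided by $Z_0(\eta_N)=N^{-I(x)+o(1)}$. Using a true covariance in the definition of $J$ shows that $J-I\le1/2$. The exceptional probability $N^{-2}$ in Lemma 1 is thus negligible, and the upper bound in (a) follows.

*Lower bound.* Let $\Sigma$ attain $J(x)$, and abbreviate $\beta=\beta(\Sigma)$ and $q=q(\Sigma)$. Since $I_\Sigma\ge qI$, $\beta\ge1/2$ and $\beta+q\ge1$, we have

$$\beta+I_\Sigma\ge1\ \text{ on }\{I\ge1\},\qquad 2\beta+2I_\Sigma-I\ge1\ \text{ on }\{I\le1\}.\tag9$$

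For the second inequality, check the affine function $2\beta+(2q-1)I$ at $I=0$ and $I=1$.

Let $t_0$ be the first coordinate of an interior point of $\mathbb T$. Let $g_\pm$ have covariance $\Sigma$ and means $\pm c(\theta_1-t_0)x$, with $c$ small enough to be admissible. Define $h_\pm$ by (2), with a common gate and $\omega=N^{-\beta-\epsilon}$.

Outside a ball of radius $C\sqrt{\log N}$, the densities $g_\pm$ have mass at most $1/N$. Inside it, (8) and (9) bound the integrand of (3) by $N^{-1-\epsilon+o(1)}$. Lemma 2 therefore applies.

At the observation,

$$g_\pm(\eta_N|\theta)=N^{-I_\Sigma(x)}\exp\{\pm s_N(\theta_1-t_0)+O(1)\},\qquad s_N\asymp\sqrt{\log N}.$$

Consequently $\int\min(g_+,g_-)\,\mathrm d\Pi=o(\int g_\pm\,\mathrm d\Pi)$. The right side of (1) is thus at least

$$(1-o(1))\min_\pm\frac{V_\pm}{V_\pm+Z_0(\eta_N)},\qquad V_\pm=\int\frac{ag_\pm}{1+a}\,\mathrm d\Pi=N^{-J(x)-\epsilon+o(1)}.$$

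Since $\epsilon$ is arbitrary, this completes (a). Taking $\epsilon<I(x)-J(x)$ proves (b).

For (c), let $k$ attain $I(x)$. Then $\beta(2\Sigma_k^0)=1/2$, so $J(x)\le\{1+I(x)\}/2$. When $I(x)\le1$, (9) gives the reverse inequality. □

### D. Proof of Theorem 3(a)

We first show that distinct clusters of experts cannot cancel each other.

**Lemma 4.** *Let $f_N$ be a real linear combination of at most $2K$ functions $e^{\alpha t^2+\lambda t}$, whose pairs $(\alpha,\lambda)\in\mathbb R^2$ converge as $N\to\infty$. Group the terms by their limits, writing $f_N=\sum_lf_{l,N}$. Then $\max_l\|f_{l,N}\|_{[L]}=O(\|f_N\|_{[L]})$.*

*Proof.* Suppose not. After normalizing and passing to a subsequence, $\max_l\|f_{l,N}\|_{[L]}=1$ and $\|f_N\|_{[L]}\to0$. By (7) and Montel's theorem, we may assume that the $f_{l,N}$ converge locally uniformly. Their limits $f_l$ are entire, sum to zero, and are not all zero.

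Let $Q_l$ be the limiting exponent of group $l$, and put $u_N=e^{-Q_l}f_{l,N}$. The exponent coefficients of $u_N$ tend to zero. For fixed $R\ge1$ and large $N$, we may therefore apply (7) to $z\mapsto u_N(Rz)$ with $M=1$. This gives $|u_N|\le CR^L$ on the disc of radius $R$, with $C$ independent of $R$.

Thus $e^{-Q_l}f_l$ is a polynomial. Nonzero polynomial multiples of distinct $e^{Q_l}$ cannot sum to zero, because one of them dominates as $t\to+\infty$. This is a contradiction. □

**Lemma 5.** *Let $1\le n\le K$ and*

$$G(s)=\sum_{k=1}^nw_ke^{\delta_ks+\nu_ks^2/2}-w_0,$$

*where all parameters are real and $w_1,\dots,w_n\ge w>0$. If $\tau=\max_k\max(|\delta_k|,|\nu_k|^{1/2})\le1$, then $\|G\|_{[2n]}\ge cw\tau^{2n}$.*

*Proof.* We use a theorem of Kalai, Moitra and Valiant [10]: a nonzero combination of $n+1$ univariate Gaussian densities with distinct variances has at most $2n$ real zeros. By perturbation, any combination of $n+1$ Gaussian densities has at most $2n$ sign changes.

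By rescaling $s$, it suffices to treat $\tau=1$. Then $e^{s^2}G(s)$ is the moment generating function of the signed density

$$f=\sum_kw_k\mathcal N_1(\cdot;\delta_k,2+\nu_k)-w_0\mathcal N_1(\cdot;0,2).$$

Suppose that $\|G\|_{[2n]}/w\to0$ along a sequence. We may assume that the pairs $(\delta_k,\nu_k)$ converge. One of their limits is nonzero. The corresponding group in $f$ has only positive coefficients, so its value at zero is at least $cw$. Lemma 4 gives $\|f\|_{[L]}\ge cw$ along the sequence.

By Lemma 3, a subsequence of $f/\|f\|_{[L]}$ converges to a nonzero entire function $f_\infty$, under the envelope $Ce^{-t^2/6+C|t|}$ on $\mathbb R$. The moments of $f_\infty$ of orders $0,\dots,2n$ therefore vanish.

However, $f_\infty$ has at most $2n$ sign changes. Some nonzero polynomial $P$ of degree at most $2n$ thus satisfies $Pf_\infty\ge0$. Then $\int Pf_\infty>0$, a contradiction. □

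Now take any sequence $h_N\in\mathscr B_N$ that satisfies the floor. It suffices to prove that $h_N/h_0\to1$ uniformly over $\theta\in\mathbb T$ and $|\eta|\le N^{\rho-\epsilon}$. By a subsequence argument, we may assume that the parameters of $h_N$ converge.

Consider the finitely many distinct triples $(b,A,\Sigma)$ among the true experts and the limits of the experts of $h_N$. Call a pair $(\theta,u)$, with $\theta\in\mathbb T$ and $|u|\le1$, *generic* if these triples give distinct values of $(u^\top(b+A\theta),u^\top\Sigma u)$. Generic pairs are dense. Fix one, and put

$$f_N(s)=\int e^{su^\top\eta}\{h_N(\eta|\theta)-h_0(\eta|\theta)\}\,\mathrm d\eta.$$

As a function of $\theta$, each $f_N^{(j)}(0)$ has uniformly bounded derivatives of every fixed order. By the Cauchy–Schwarz inequality, its $L^1$ norm is at most $CH(h_N,h_0)$. Hence (4) gives $\|f_N\|_{[L]}\le N^{-1/2+o(1)}$. By Lemma 4, the same bound holds for each group of terms.

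Evaluating the groups at $s=0$ has three consequences.

- Every true expert is the limit of at least one expert of $h_N$, and hence of at most $m$.
- The gates in its group have a sum converging to the true gate. This holds on a dense set of $\theta$, and so uniformly, since the parameters converge.
- No expert of $h_N$ has any other limit. If $K>K_0$, such a group would have value at least $c\underline\pi_N$, contradicting $\kappa<1/2$. If $K=K_0$, this follows by counting, and the weights are then bounded below by a constant.

Divide each group by the exponential of its true expert and apply Lemma 5. For $K>K_0$, this gives

$$\underline\pi_N\tau^{2m}\le N^{-1/2+o(1)}.$$

For $K=K_0$, the same holds with a constant in place of $\underline\pi_N$. In both cases $\tau\le N^{-\rho+o(1)}$.

Finitely many generic pairs determine $(b,A)$ and $\Sigma$ linearly. For expert $k$ in the group of true expert $l$, it follows that

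$$|b_k-b_l^0|+\|A_k-A_l^0\|\le N^{-\rho+o(1)},\qquad\|\Sigma_k-\Sigma_l^0\|\le N^{-2\rho+o(1)}.$$

Thus $\varphi_k/\varphi_l^0\to1$ uniformly for $|\eta|\le N^{\rho-\epsilon}$. Together with the convergence of the gates, this proves the claim. □

### E. Proof of Theorem 3(b)

We need a mixture that attains the order in Lemma 5 and has a component of increased variance. Gaussian quadrature is a standard source of moment matching (cf. [18]). We modify it by removing two nodes and adding a wide component.

**Lemma 6.** *Let $m\ge2$. For all sufficiently small $w>0$, there are probability weights $w_1,\dots,w_m\ge cw$ and numbers $|\delta_k|,|\nu_k|\le C$, with $\nu_m\ge c$, such that*

$$G(s)=\sum_{k=1}^mw_ke^{\delta_ks+\nu_ks^2/2}-1$$

*satisfies $\|G\|_{[2m-1]}=0$ and $|G(s)|\le Cwe^{C|s|^2}$ on $\mathbb C$. The constants depend only on $m$.*

*Proof.* For $m=2$, take the triples $(w_k,\delta_k,\nu_k)$ to be $(1-w,0,-w/(1-w))$ and $(w,0,1)$.

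Let $m\ge3$. Write $\mathsf H_j$ for the monic Hermite polynomials, so that $e^{\xi s-s^2/2}=\sum_j\mathsf H_j(\xi)s^j/j!$. Let $\xi_1<\dots<\xi_m$ be the roots of $\mathsf H_m$. Their Gaussian quadrature weights $\omega_k$ are positive, and the rule is exact up to degree $2m-1$ for the standard normal law. Put

$$U(\xi)=(\xi-\xi_{m-1})(\xi-\xi_m),\qquad v_k=\omega_kU(\xi_k)>0\quad(k\le m-2),$$

and let $S_j=\sum_{k\le m-2}v_k\mathsf H_j(\xi_k)$. Exactness and orthogonality give $S_j=0$ for $3\le j\le2m-3$. Applying the rule to $U\mathsf H_{2m-2}-\mathsf H_m^2$ gives $S_{2m-2}=-m!$.

Now let $v_k,\xi_k$ vary, for $k\le m-2$, and consider the mixture with the following components:

- $m-2$ components with weights $wv_k$ and parameters $(\xi_k,-1)$;
- a wide component with weight $w\chi t^{m-1}$ and parameters $(\mu,1/t)$;
- a component with the remaining weight and parameters $(w\delta,w\nu)$.

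For $1\le j\le2m-1$, the quantity $\Phi_j=G^{(j)}(0)/w$ is a polynomial in all these variables, including $w$ and $t$. At $w=t=0$,

$$\Phi_j=S_j+\delta1_{j=1}+\nu1_{j=2}+(2m-3)!!\,\chi\,1_{j=2m-2}+(2m-1)!!\,\chi\mu\,1_{j=2m-1}.$$

With the quadrature values of $v_k,\xi_k$, all the $\Phi_j$ vanish for $\chi=m!/(2m-3)!!>0$ and suitable $\delta,\nu,\mu$.

We claim that the Jacobian in $(\delta,\nu,\chi,\mu,v,\xi)$ is surjective there. Suppose that $\sum_je_j\,\mathrm d\Phi_j=0$. The derivatives in $\delta,\nu,\mu,\chi$ give $e_1=e_2=e_{2m-1}=e_{2m-2}=0$. The other derivatives show that $P=\sum_{j=3}^{2m-3}e_j\mathsf H_j$ has double zeros at $\xi_1,\dots,\xi_{m-2}$. Hence

$$P(\xi)=\Lambda(\xi)\prod_{k\le m-2}(\xi-\xi_k)^2,$$

with $\Lambda$ affine. But $P$ is orthogonal to affine functions under the normal law, and $P\Lambda\ge0$. This forces $\Lambda=0$, which proves the claim.

The implicit function theorem now gives nearby solutions for all small $(w,t)$. Fix a small $t>0$, and label the wide component $m$. The bound on $|G|$ holds because each component has either weight $O(w)$ or parameters $O(w)$. □

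For $m\ge2$, apply Lemma 6 with $w$ a sufficiently large constant multiple of $\underline\pi_N$. For $m=1$, take $w=w_1=\nu_1=1$ and $\delta_1=0$, which has the same properties. Put

$$R=N^{\rho+\epsilon},\qquad\tau=N^{-\rho-\epsilon/2}.$$

Let $y$ be the positive multiple of $x$ with $y^\top(\Sigma_1^0)^{-1}y=1$. Form $h_N$ by replacing expert 1 with $m$ experts that share its slope and gate parameters. Give them weights $\pi_1^0w_k$, intercepts $b_1^0+\tau\delta_ky$ and covariances $\Sigma_1^0+\tau^2\nu_kyy^\top$. This model is admissible for large $N$.

*The two simulators are indistinguishable.* Let $z=y^\top(\Sigma_1^0)^{-1}(\eta-b_1^0-A_1^0\theta)$, which is standard normal under expert 1. The replacement multiplies $\varphi_1^0$ by

$$W(z)=\frac{\sum_kw_k\mathcal N_1(z;\tau\delta_k,1+\tau^2\nu_k)}{\mathcal N_1(z;0,1)}.$$

For $j\ge1$, we have $\mathbb E[W(z)\mathsf H_j(z)]=\tau^jG^{(j)}(0)$. Cauchy's estimate on $|s|=\sqrt j$ gives $G^{(j)}(0)^2/j!\le w^2C^j$. For small $\tau$, Parseval's identity yields

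$$\mathbb E(W(z)-1)^2\le\sum_{j\ge2m}w^2(C\tau^2)^j\le Cw^2\tau^{4m}=o(1/N).$$

The squared Hellinger distance is convex and is bounded by the $\chi^2$ divergence. Lemma 2 therefore applies to the pair $h_0,h_N$.

*The two posteriors separate.* Put $Y_k(\eta)=\int\gamma_k^0\varphi_k^0\,\mathrm d\Pi$, so that

$$\log Y_k(\eta)=-I_{\Sigma_k^0}(\eta)+O(1+|\eta|).$$

The function $I_{\Sigma_1^0}-I_{\Sigma_2^0}$ vanishes at $Rx$, where its gradient has norm of order $R$. Since $\log N=o(R)$, the intermediate value theorem gives $\eta_N=Rx+O(1)$ with $Y_1/Y_2=1/N$. At this point, $Y_k/Y_2\to0$ for $k>2$.

Under $h_0$, expert 2 therefore carries all but $o(1)$ of the posterior mass. Up to an additive constant, its log-density in $\theta$ is $Rx^\top(\Sigma_2^0)^{-1}A_2^0\theta+O(1)$. Every neighborhood of $\mathbb T_2$ thus has posterior probability tending to one.

At $\eta_N$ we have $z\asymp R$, uniformly in $\theta$. The wide component gives

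$$W(z)\ge cw\exp(c\tau^2R^2)=cw\exp(cN^\epsilon)\ge N^2$$

for large $N$. Under $h_N$, the replacement experts therefore carry all but $o(1)$ of the posterior mass. Each has log-density $Rx^\top(\Sigma_1^0)^{-1}A_1^0\theta+o(R)$, up to a constant, so this posterior concentrates near $\mathbb T_1$.

The sets $\mathbb T_1$ and $\mathbb T_2$ are compact and disjoint. The total variation between the posteriors tends to one, and Lemma 2 completes the proof. □
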